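# Optimal Scale of the Generalized Gaussian Mechanism for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Gaussian (GG) mechanism adds independent noise with density proportional to $\exp(-|x/b|^p)$ to each coordinate of a query. Liu gave an implicit sufficient condition on the scale $b$ for $(\epsilon,\delta)$-probabilistic differential privacy, and left a closed form open for $p>2$. We determine the smallest valid scale for every query and every real $p\ge1$, up to a factor that tends to 1 as $\delta\to0$. The convergence is uniform in the query, the dimension, $p$ and $\epsilon$, as long as $\epsilon+\log p=o(\log(1/\delta))$. For $p\ge2$, an explicit formula in the $l_2$ and $l_p$ sensitivities is always valid, and in this regime it is within a factor 4 of the optimum for each query. The lower bounds also hold for approximate differential privacy when $\epsilon\ge\delta^{o(1)}$. Under coordinatewise sensitivity bounds and for $p\ge2$, we replace Liu's condition by one that is necessary and sufficient for all $\epsilon$ and $\delta$. The monotonicity behind this condition fails for every $p<2$.

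## 1 Introduction

A statistic computed from confidential records can reveal something about the people behind them. Differential privacy (DP) [1] limits this leakage by randomizing the released value, and any noise beyond what the guarantee requires is lost accuracy. Liu [2] placed the Laplace and Gaussian mechanisms in the generalized Gaussian (GG) family, in which the $r$ coordinates of a query receive independent errors $e_k$ with density proportional to $\exp(-|x/b|^p)$. The central result [2, Corollary 7] is that, for integer $p\ge2$, the mechanism satisfies $(\epsilon,\delta)$-probabilistic DP (pDP) if

$$\Pr\Big(\sum_{k=1}^r\sum_{j=1}^{p-1}\tbinom pj|e_k|^{p-j}\Delta_{1,k}^j>b^p\epsilon-\Delta_p^p\Big)<\delta. \tag{1}$$

Here $\Delta_{1,k}$ is the sensitivity of coordinate $k$ and $\Delta_p$ is the $l_p$ sensitivity. The condition is only sufficient, and for $p>2$ it is solved numerically in [2].

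The optimal Gaussian scale has since been found for approximate DP (aDP) [3] and for pDP [4]. Vinterbo [5] gave the exact aDP condition for scalar queries, and withdrew its extension to vectors. For $r$ counting queries, Ganesh and Zhao [6] showed that $b=O(\sqrt{rp\log(1/\delta)}/\epsilon)$ suffices when $p\le\log r$, $\epsilon=O(1)$ and $2^{-O(r/p)}\le\delta\le1/r$; their proof is written for even $p\ge4$. Dong, Su and Zhang [7] proved a central limit theorem for typical shift directions, and Rinberg et al. [8] studied numerical accounting. The closest work is that of Zhang, Ould Haye and Zhao [9] on aDP under coordinatewise bounds. They show that the worst shift is the corner of the sensitivity box, and find the scale by a Monte Carlo search. None of these works gives a formula with a matching lower bound for a general vector query when $p\ne2$.

This paper gives such a formula. We introduce the score sensitivity of a query and show that dividing it by $\epsilon$ always gives a valid scale. This scale is optimal, including its leading constant, uniformly over queries, dimensions and shapes (Theorem 3). We then express it in closed form up to absolute constants (Corollary 5). We also prove that for $p\ge2$ the pDP failure probability is monotone in each coordinate of the shift, which gives an exact replacement for (1) (Theorem 6 and Corollary 7).

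Section 2 presents these results. Section 3 applies them to counting queries and compares them with earlier bounds. Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Generalized Gaussian Mechanism

### 2.1 differential privacy and the privacy loss

Let $\mathbf s$ be a query with values in $\mathbb R^r$. Let $\mathcal D$ be the set of differences $\mathbf s(\mathbf x)-\mathbf s(\mathbf x')$ over neighboring data sets, assumed bounded and different from $\{0\}$. Thus $\Delta_p=\sup_{\mathbf d\in\mathcal D}\|\mathbf d\|_p$.

For real $p\ge1$, the GG mechanism releases $\mathbf s(\mathbf x)+b\mathbf X$, where $X_1,\dots,X_r$ are independent with density
$$f(x)=\frac{e^{-|x|^p}}{2\Gamma(1+1/p)}.$$
The privacy loss for a difference $\mathbf d$ is $L_{\mathbf d/b}$, where
$$L_{\mathbf a}=\sum_{k=1}^r\big(|X_k+a_k|^p-|X_k|^p\big).$$

Fix $\epsilon>0$ and $\delta\in(0,1)$. The mechanism is $(\epsilon,\delta)$-pDP [2, 10] if
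$$T(\mathbf d/b):=\Pr(|L_{\mathbf d/b}|>\epsilon)\le\delta\quad\text{for all }\mathbf d\in\mathcal D.$$
It is $(\epsilon,\delta)$-aDP if and only if $E(1-e^{\epsilon-L_{\mathbf d/b}})_+\le\delta$ for all $\mathbf d\in\mathcal D$ [3]. Let $b_{\rm pDP}$ and $b_{\rm aDP}$ be the infima of the valid scales, so that $b_{\rm aDP}\le b_{\rm pDP}$.

The substitution $\mathbf X\mapsto-\mathbf a-\mathbf X$ gives, for Borel sets $B$,
$$\Pr(-L_{\mathbf a}\in B)=E\big[e^{-L_{\mathbf a}}\mathbf 1\{L_{\mathbf a}\in B\}\big]. \tag{2}$$
Throughout, we write
$$\alpha=1-1/p,\qquad\lambda=\log(2/\delta),\qquad\bar\lambda=\lambda+\epsilon/2 .$$

### 2.2 score sensitivity

The location score of the noise is $S_k=p\,\mathrm{sgn}(X_k)|X_k|^{p-1}$. Its cumulant generating function $\Lambda(\theta)=\log Ee^{\theta S_1}$ is finite, even and convex.

**Definition 1.** For $h>0$, the *score sensitivity* of $\mathbf s$ at level $h$ is
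$$\Delta^*_h=\sup_{\mathbf d\in\mathcal D}N_h(\mathbf d),\qquad N_h(\mathbf d)=\inf_{\theta>0}\frac{h+\sum_k\Lambda(\theta d_k)}{\theta}.$$

The quantity $N_h(\mathbf d)$ is the Chernoff quantile, or entropic value-at-risk [11], of $\langle\mathbf d,\mathbf S\rangle$. Dupuis et al. [12] use this functional of a score to bound infinitesimal changes in rare-event probabilities. It is homogeneous in $\mathbf d$ and nondecreasing in each $|d_k|$. For $\mathbf d\ne0$ it is positive, nondecreasing and concave in $h$, and
$$N_{th}(\mathbf d)\ge tN_h(\mathbf d)\qquad(0<t\le1). \tag{3}$$
For the Laplace mechanism $\Delta_h^*\le\Delta_1$, and for the Gaussian mechanism $\Delta^*_h=2\sqrt h\,\Delta_2$. Lemma 2 covers all shapes (the proof is in Appendix B).

**Lemma 2.** Let $B_h=2\sqrt{ph}\,\Delta_2+ph^{\alpha}\Delta_p$.

a) For $p\ge1$, $\Delta_h^*\le B_h$.

b) For $p\ge2$, $\Delta_h^*\ge B_h/3.6$.

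c) For $1\le p\le2$, $J_h(\mathbf d)/6\le N_h(\mathbf d)\le6J_h(\mathbf d)$, where
$$J_h(\mathbf d)=\min_{\mathbf u+\mathbf v=\mathbf d}\big(\sqrt h\,\|\mathbf u\|_2+h^\alpha\|\mathbf v\|_p\big).$$

Two-norm estimates of this form for weighted sums go back to Montgomery-Smith [13] and to Gluskin and Kwapień [14]. Lemma 2 makes the constants and the dependence on $p$ explicit for the GG score.

### 2.3 optimal scale of the GG mechanism

**Theorem 3.** Let $p\ge1$, and let $\mathbf s$ be any query in any dimension.

a) The GG mechanism is $(\epsilon,\delta)$-pDP whenever $b\ge\Delta^*_{\bar\lambda}/\epsilon$.

b) For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending on $\eta$ alone, such that $\lambda\ge C_\eta\log(2p)$ implies
$$b_{\rm pDP}\ \ge\ (1-\eta)\frac{\Delta_\lambda^*}{\epsilon}\ \ge\ \frac{1-\eta}{1+\epsilon/(2\lambda)}\cdot\frac{\Delta^*_{\bar\lambda}}{\epsilon}.$$
If also $\lambda\ge C_\eta\log(1+1/\epsilon)$, the same bounds hold for $b_{\rm aDP}$.

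c) If $\delta\le1/2$ and $\epsilon\ge\lambda$, then $b_{\rm aDP}\ge c_p\Delta^*_{\bar\lambda}/\epsilon$, where $c_p>0$ depends on $p$ alone.

The proof is in Appendix D. By parts a) and b),
$$b_{\rm pDP}=(1+o(1))\,\Delta^*_\lambda/\epsilon\qquad\text{as}\quad\frac{\lambda}{\epsilon+\log(2p)}\to\infty, \tag{4}$$
however the query, its dimension and $p$ vary along the way. If moreover $\log(1+1/\epsilon)=o(\lambda)$, then pDP and aDP need the same scale to leading order.

Part a) integrates a differential inequality along the shift. This follows the idea of the differential method of Yang et al. [15], applied here to relative entropy. Part b) needs the following converse to the Chernoff bound.

**Lemma 4.** For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $p\ge1$, $r\ge1$, $\mathbf d\ne0$ and $h\ge C_\eta\log(2p)$,
$$\Pr\big(\langle\mathbf d,\mathbf S\rangle>(1-\eta)N_h(\mathbf d)\big)\ge e^{-h}.$$

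The proof, in Appendix C, starts from Cramér's exponential tilting, which is also used for privacy accounting in [16]. For large $p$ the tilted sum need not concentrate. We therefore stop the tilt early and obtain the rest of the deviation from a single coordinate.

Combining Lemma 2 with Theorem 3, for $\eta=1/20$ and $\epsilon\le\lambda/10$, gives a closed form.

**Corollary 5.** For all $p\ge1$, $\epsilon>0$ and $\delta\in(0,1)$, the GG mechanism is $(\epsilon,\delta)$-pDP if
$$b\ \ge\ b_0:=\frac{2\sqrt{p\bar\lambda}\;\Delta_2+p\,\bar\lambda^{1-1/p}\Delta_p}{\epsilon}. \tag{5}$$
There is an absolute constant $C$ such that, if $p\ge2$ and $\lambda\ge C(\epsilon+\log(2p))$, then $b_{\rm pDP}\ge b_0/4$ for every query. If also $\lambda\ge C\log(1+1/\epsilon)$, then $b_{\rm aDP}\ge b_0/4$.

For $p\ne2$, no single $l_q$ norm of the shift determines the privacy guarantee [9, Proposition 3.4]. Corollary 5 shows that for $p\ge2$ two norms determine the scale within a factor 4. For $1\le p\le2$, Lemma 2c) plays the same role with a larger absolute constant.

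### 2.4 exact condition for $(\epsilon,\delta)$-pDP

For aDP, a coordinatewise larger shift is never more private [9, Lemma 3.5], which is a consequence of data processing. That argument is unavailable for pDP, because pDP is not preserved by post-processing [17]. For pDP the answer depends on the shape.

**Theorem 6.** Consider shifts with $|a_k|\le|a_k'|$ for all $k$.

a) If $p\ge2$, then $T(\mathbf a)\le T(\mathbf a')$ for all $r$ and $\epsilon$.

b) For every $p\in[1,2)$, this inequality fails for some $\epsilon$ and some such shifts in $\mathbb R^2$.

c) For every $p\ge1$, $T(\mathbf a)\le4T(\mathbf a')$.

The proof is in Appendix E. Part a) adapts Birnbaum's peakedness argument [18] to variables that are skewed as in (2). Part c) adapts the proof of Kahane's contraction principle [19].

**Corollary 7.** Let $p\ge2$ be real, and let $e_k=bX_k$. The GG mechanism is $(\epsilon,\delta)$-pDP for all queries with coordinate sensitivities at most $\Delta_{1,1},\dots,\Delta_{1,r}$ if and only if
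$$\Pr\Big(\Big|\sum_{k=1}^r\big(|e_k+\Delta_{1,k}|^p-|e_k|^p\big)\Big|>b^p\epsilon\Big)\le\delta. \tag{6}$$
The left side is nonincreasing in $b$.

Sufficiency and monotonicity follow from Theorem 6a). For necessity, take a query with the two values $0$ and $(\Delta_{1,k})_k$. Condition (6) is also exact for any single query whose coordinates can attain their sensitivities simultaneously.

## 3 Counting Queries

Suppose that $\mathcal D\subseteq[-1,1]^r$ contains a vertex of the cube, and fix $\epsilon$. Let $\varphi(h)=N_h(1)$ be the one-dimensional case of Definition 1, and let $I=ES_1^2$. Then $\Delta^*_h=r\varphi(h/r)$, and $\varphi(h)\sim\sqrt{2Ih}$ as $h\to0$. For fixed $p$, $\lambda\to\infty$ and $\lambda=o(r)$, (4) becomes
$$b_{\rm pDP}\sim\sqrt{2Ir\lambda}/\epsilon .$$

By comparison, the terms with $j=1$ in (1) already force $\Pr(\sum_k|S_k|>b\epsilon)<\delta$. Since $E|S_1|\ge1$, condition (1) needs $b\ge(1-o(1))r/\epsilon$. This is too large by a factor of order $\sqrt{r/\lambda}$. The explicit scale that initializes the search in [9, Section 3.6] is also at least $r/\epsilon$.

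When $p\ge2$ varies as well and $\lambda\ge C\log(2p)$, with $C$ depending only on the fixed $\epsilon$, Corollary 5 gives
$$b_{\rm aDP}\asymp b_{\rm pDP}\asymp\frac{\sqrt{rp\lambda}}{\epsilon}\Big(1+\Big(\frac{p\lambda}{r}\Big)^{1/2-1/p}\Big)$$
with absolute implied constants. So for large $r$ the bound of [6] is tight in its range, including the factor $\sqrt p$. Its restriction $p\le\log r$ is unnecessary. Its restriction $\lambda=O(r/p)$ cannot be removed for $p\ge4$.

The sharp constant in (4) also lets us compare shapes. Gains from intermediate shapes were observed numerically in [9]. The next result proves such a gain in high dimension (the proof is in Appendix F).

**Corollary 8.** Fix $\epsilon>0$ and $\gamma\in(0,1]$, and let $\delta=2e^{-\gamma r}$. There are $p\in(1,2)$ and $c>0$ such that, for all large $r$, the optimally scaled GG mechanism of order $p$ has mean squared error at most $1-c$ times that of each of the optimally scaled Laplace and Gaussian mechanisms. This holds under both pDP and aDP.

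## 4 Discussion

We have identified the sensitivity that governs the GG mechanism, given it a closed form, and found the exact pDP condition under coordinatewise bounds for $p\ge2$. Theorem 3a), formula (5) and Corollary 7 involve no asymptotics and no unspecified constants.

The optimality statements are within the GG family, and we have not computed $C_\eta$. The leading constant is shown to be sharp only when $\epsilon$ and $\log p$ are small compared with $\log(1/\delta)$. For $\epsilon\ge\lambda$ we obtain the optimal scale up to a factor depending on $p$. The counterexample in Theorem 6b) has a large failure probability, so it leaves open whether (6) is exact for $1<p<2$ and small $\delta$.

## Appendix

We write $P$ for the law of the noise, $X$ and $S$ for single coordinates, and $C$ for absolute constants. We use $E|X|^s=\Gamma((s+1)/p)/\Gamma(1/p)$ and the bounds $0.88\le\Gamma\le1$ on $[1,2]$. In particular,
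$$f(0)\ge\tfrac12,\qquad E|S|=\frac1{\Gamma(1+1/p)}\ge1,\qquad I=\frac{p\,\Gamma(1+\alpha)}{\Gamma(1+1/p)}\ge0.88p .$$

### A Variational form of $N_h$

Let $\mathbf d\ne0$, $Y=\langle\mathbf d,\mathbf S\rangle$ and $K(\theta)=\sum_k\Lambda(\theta d_k)$. The tilted law $dQ_\theta=e^{\theta Y-K(\theta)}dP$ is a product measure. Under it, $Y$ has mean $K'(\theta)$ and variance $K''(\theta)$. Its relative entropy $H(\theta)=\theta K'(\theta)-K(\theta)$ increases continuously from 0.

If $H(\theta)=h$ for some $\theta>0$, then $K'(\theta)=(h+K(\theta))/\theta\ge N_h(\mathbf d)$. Otherwise $H(\theta)<h$ and $K'(\theta)\ge K(\theta)/\theta\ge N_h(\mathbf d)-h/\theta$ for all $\theta>0$. Together with the Donsker–Varadhan inequality $E_QZ\le\mathrm{KL}(Q\|P)+\log E_Pe^Z$, this gives the standard identity
$$N_h(\mathbf d)=\sup\{E_QY:\mathrm{KL}(Q\|P)\le h\}. \tag{A.1}$$
Product measures suffice in the supremum. Hence, with $\varphi(0)=0$,
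$$N_h(\mathbf d)=\sup\Big\{\sum_k|d_k|\varphi(h_k):h_k\ge0,\ \sum_kh_k\le h\Big\}. \tag{A.2}$$

### B Proof of Lemma 2

**Upper bounds.** Let $Q$ be a law on $\mathbb R$ with density $g$ and $\mathrm{KL}(Q\|P)\le h$. For $x>0$ put $\omega(x)=(g(x)-g(-x))_+$. Let $\zeta$ be the odd function equal to $\mathbf 1\{\omega>0\}$ on $(0,\infty)$, and let $Z=\zeta(X)|X|^p$. Then $\int_0^\infty\omega=E_Q\zeta(X)$ and $\int_0^\infty x^p\omega=E_QZ$.

Under $P$, both $\zeta(X)$ and $Z$ are symmetric. With $v=(1+1/p)/p$, we have $E|Z|^n\le\Gamma(n+1/p)/\Gamma(1/p)\le v\,n!/2$ for $n\ge2$. Therefore $\log Ee^{t\zeta(X)}\le t^2/2$ for all $t$, and $\log Ee^{tZ}\le vt^2/(2(1-t))$ for $0<t<1$. Optimizing the Donsker–Varadhan inequality over $t$ gives
$$\int_0^\infty\omega\le\min(1,\sqrt{2h}),\qquad\int_0^\infty x^p\omega\le\sqrt{2vh}+h .$$
Since $E_QS\le p\int_0^\infty x^{p-1}\omega$, Hölder's inequality and (A.1) yield
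$$\varphi(h)\le p\big(\sqrt{2vh}+h\big)^\alpha\min(1,\sqrt{2h})^{1-\alpha}\le pv^{\alpha/2}\sqrt{2h}+ph^\alpha. \tag{B.1}$$
By the weighted AM–GM inequality,
$$p^2v^\alpha=p\cdot p^{1/p}(1+1/p)^\alpha\le p\,(1+\alpha(1+1/p))\le2p.$$
So $\varphi(h)\le2\sqrt{ph}+ph^\alpha$. Now (A.2) and Hölder's inequality give part a).

For $p\le2$, the first bound in (B.1) and $v\le2$ give $\varphi(h)\le6\sqrt h$ for $h\le1$ and $\varphi(h)\le6h^\alpha$ for $h\ge1$. That is, $\varphi(h)\le6\min(\sqrt h,h^\alpha)$. Using $|d_k|\le|u_k|+|v_k|$ in (A.2) gives $N_h\le6J_h$.

**Lower bounds.** Given $h>0$, choose $\sigma>1$ with $\frac{\sigma}{1+\sigma}(\sigma^p-1)=ph$. Then $\sigma^p\le1+2ph$. Let $Q$ have density $\frac2{1+\sigma}f(x/\sigma)$ for $x>0$ and $\frac2{1+\sigma}f(x)$ for $x<0$. Direct integration gives
$$\mathrm{KL}(Q\|P)=h-\log\frac{1+\sigma}2\le h,\qquad E_QS=\frac{\sigma^p-1}{1+\sigma}E|S|=\frac{ph}\sigma E|S|.$$
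Hence, for all $p\ge1$,
$$\varphi(h)\ge\frac{ph}{(1+2ph)^{1/p}\,\Gamma(1+1/p)}. \tag{B.2}$$
For $h\le1$, the density $(1+\sqrt h\,\mathrm{sgn}\,x)f(x)$ has $\mathrm{KL}\le\chi^2=h$. So
$$\varphi(h)\ge\sqrt h\qquad(h\le1). \tag{B.3}$$

*Part b).* Let $q=1/\alpha\in(1,2]$. The density of $S/p$ is proportional to $|u|^{q-2}e^{-|u|^q}$, which is a completely monotone function of $u^2$. By Bernstein's theorem, $S$ is a scale mixture of centered Gaussians. Jensen's inequality then gives $\Lambda(\theta)\ge I\theta^2/2$, so
$$\varphi(h)\ge\sqrt{2Ih}\ge1.3\sqrt{ph}.$$

We claim that also $\varphi(h)\ge ph^\alpha/2$. If $ph\le4$, then $ph^\alpha\le2(p/4)^{1/p}\sqrt{ph}\le2.2\sqrt{ph}$, and the claim follows. If $ph\ge4$, then (B.2) gives
$$\varphi(h)\ge\frac{ph^\alpha}{(9p/4)^{1/p}\,\Gamma(1+1/p)}.$$
The denominator is at most $2.13\times0.9<2$ for $2\le p\le3$, and at most $1.9$ for $p\ge3$.

In (A.2), take $h_k$ proportional to $d_k^2$, and then to $|d_k|^p$. This gives $\Delta_h^*\ge1.3\sqrt{ph}\,\Delta_2$ and $\Delta_h^*\ge ph^\alpha\Delta_p/2$. Hence $B_h\le(2/1.3+2)\Delta^*_h\le3.6\Delta_h^*$.

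*Part c).* By (B.2), $\varphi(h)\ge h^\alpha/3$ for $h\ge1$. By norm duality, $J_h(\mathbf d)=\langle\mathbf d,\mathbf w\rangle$ for some $\mathbf w$ with $\|\mathbf w\|_2\le\sqrt h$ and $\|\mathbf w\|_{1/\alpha}\le h^\alpha$. Put $2h_k=w_k^2$ if $|w_k|\le1$, and $2h_k=|w_k|^{1/\alpha}$ otherwise. The second case does not occur when $p=1$. Then $\sum h_k\le h$ and $\varphi(h_k)\ge\varphi(2h_k)/2\ge|w_k|/6$. Apply (A.2). ∎

### C Proof of Lemma 4

Integrating $f$ over $[g^{1/p},(g+1)^{1/p}]$ shows that
$$\Pr(X>g^{1/p})\ge\frac{e^{-g-1}}{2p(1+g)}\qquad(g\ge0). \tag{C.1}$$

**Step 1: small tilts.** We claim that if $\tau=p\theta\in(0,1)$, then
$$\Lambda(\theta)\le-\log(1-\tau),\qquad\theta\Lambda''(\theta)\le2(1-\tau)^{-2}\Lambda'(\theta). \tag{C.2}$$
Write $M(\theta)=e^{\Lambda(\theta)}=1+\sum c_n\tau^n$, where the sum is over even $n\ge2$ and
$$c_n=\frac{\Gamma(1+(n-1)\alpha)}{n!\,\Gamma(1/p)}\le\frac1{n\,\Gamma(1/p)}\le1 .$$
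The first inequality here uses the convexity of $\Gamma$ on $[1,n]$. This proves the first claim. For the second, $\Lambda''\le M''/M$ and $\Lambda'=M'/M$, so
$$\frac{\theta\Lambda''}{\Lambda'}\le\frac{\sum n(n-1)c_n\tau^n}{2c_2\tau^2}\le\frac{(1-\tau)^{-2}}{\Gamma(1+\alpha)}.$$

**Step 2: large tilts.** We claim that if $p\theta\ge1/2$, then
$$\theta^2\Lambda''(\theta)\le Cp^6\Lambda(\theta)^{3/2}. \tag{C.3}$$
With $0^0=1$, let
$$F=F(\theta)=\sup_{x>0}(\theta px^{p-1}-x^p)=(p-1)^{p-1}\theta^p.$$
For $0<t<1$, we have $\theta S-(1-t)|X|^p\le(1-t)^{1-p}F$ and $Ee^{(1-t)|X|^p}=t^{-1/p}$. Hence $\Lambda(\theta)\le(1-t)^{1-p}F+\log(1/t)$. Take $t=1/(2p(1+F))$, for which $(1-t)^{1-p}\le1+2pt$.

In the other direction, $\theta S\ge pF$ on the event in (C.1) with $g=(p-1)F$. The two bounds give, for every $\theta>0$,
$$|\Lambda(\theta)-F|\le\ell:=1+\log\big(2p^2(1+F)\big). \tag{C.4}$$

Let $s=1/(2p\sqrt{1+F})$ and $Z=\theta S-pF$. Since $ps\le1/2$, we have $(1\pm s)^p\le1\pm ps+p^2s^2$. Also, replacing $\theta$ by $(1\pm s)\theta$ raises $\ell$ by at most $1/2$. Let $E_\theta$ denote expectation under the tilt $e^{\theta S-\Lambda(\theta)}$. By (C.4),
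$$\log E_\theta e^{\pm sZ}=\Lambda((1\pm s)\theta)-\Lambda(\theta)\mp spF\le p^2s^2F+2\ell+\tfrac12\le3\ell .$$
So $s|Z|$ exceeds $3\ell+y$ with tilted probability at most $2e^{-y}$. Therefore
$$\theta^2\Lambda''(\theta)\le E_\theta Z^2\le C\ell^2/s^2\le Cp^3(1+F)^{3/2}.$$
Since $\ell\le F/2+Cp$, (C.4) gives $1+F\le2\Lambda(\theta)+Cp$. Finally, $p\theta\ge1/2$ implies $\Lambda(\theta)\ge\log(1+c_2/4)\ge1/(Cp)$. So $1+F\le Cp^2\Lambda(\theta)$, which proves (C.3).

**Step 3: change of measure.** Consider any sequence of instances $(p,r,\mathbf d,h)$ with $h/\log(2p)\to\infty$. We show that, along a subsequence,
$$\Pr\big(Y\ge(1-o(1))N_h(\mathbf d)\big)\ge e^{-(1+o(1))h}. \tag{C.5}$$
This proves the lemma. Indeed, if the lemma failed for some $\eta$, there would be such a sequence of counterexamples. Applying (C.5) at level $(1-\eta/2)h$ and using (3) would give a contradiction.

Data processing gives $\mathrm{KL}(Q\|P)\ge Q(A)\log(1/P(A))-\log2$ for every event $A$. It is therefore enough to find $Q$ with $\mathrm{KL}(Q\|P)\le(1+o(1))h$ under which $Y\ge(1-o(1))N_h(\mathbf d)$ with probability $1-o(1)$. By symmetry, assume $d_1\ge\dots\ge d_r\ge0$. Pass to a subsequence on which just one of the three cases below occurs.

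*Case 1: $p\le h^{1/24}$.* By Appendix A, there is $\theta$ with
$$H(\theta)\le h,\qquad\mu:=\theta K'(\theta)\ge h,\qquad K'(\theta)\ge(1-1/h)N_h(\mathbf d).$$
One takes the root of $H(\theta)=h$ if it exists, and a large $\theta$ otherwise. Put $\mu_k=\theta d_k\Lambda'(\theta d_k)$, so that $\mu_k\ge\Lambda(\theta d_k)$ and $\sum\mu_k=\mu$. By (C.2) and (C.3),
$$\theta^2K''(\theta)\le\sum_k\big(8\mu_k+Cp^6\mu_k^{3/2}\big)\le8\mu+Ch^{1/4}\mu^{3/2}=o(\mu^2).$$
Chebyshev's inequality shows that $Q=Q_\theta$ works.

For the other two cases, put $\tau_0=1-h^{-1/4}$ and $\theta_0=\tau_0/(pd_1)$. For $\theta\le\theta_0$, (C.2) gives
$$(\theta d_k)^2\Lambda''(\theta d_k)\le2\sqrt h\;\theta d_k\Lambda'(\theta d_k)\quad\text{for every }k. \tag{C.6}$$

*Case 2: $p>h^{1/24}$ and $H(\theta_0)\ge h$.* Take $\theta\le\theta_0$ with $H(\theta)=h$, and let $\mu=\theta K'(\theta)\ge h$. Then $K'(\theta)\ge N_h(\mathbf d)$ and $\theta^2K''(\theta)\le2\sqrt h\,\mu=o(\mu^2)$. Again $Q_\theta$ works.

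*Case 3: $p>h^{1/24}$ and $H(\theta_0)<h$.* Let $\tilde Y,\tilde K,\tilde H$ be defined as $Y,K,H$ with the first coordinate omitted. Put
$$g=h-\tilde H(\theta_0)\in(0,h],\qquad\mu=g+\theta_0\tilde K'(\theta_0)=h+\tilde K(\theta_0)\ge h .$$
Let $Q$ condition the first coordinate on $X_1>g^{1/p}$ and tilt the others by $e^{\theta_0\tilde Y}$. By (C.1),
$$\mathrm{KL}(Q\|P)\le h+1+\log(2p(1+h))=(1+o(1))h.$$
Under $Q$, we have $\theta_0d_1S_1\ge\tau_0h^{-1/p}g=(1-o(1))g$. Also $\theta_0\tilde Y$ has mean $\mu-g$ and, by (C.6), variance at most $2\sqrt h\,\mu=o(\mu^2)$. Hence $\theta_0Y\ge(1-o(1))\mu$ with probability $1-o(1)$. On the other hand, (C.2) gives
$$\theta_0N_h(\mathbf d)\le h+K(\theta_0)\le\mu+\tfrac14\log h=(1+o(1))\mu .$$
So $Q$ works in this case too. ∎

### D Proof of Theorem 3

**Part a).** Let $\mathbf a=\mathbf d/b\ne0$ with $\mathbf d\in\mathcal D$, so that $N_{\bar\lambda}(\mathbf a)\le\epsilon$. Suppose that $\Pr(L_{\mathbf a}>\epsilon)>e^{-\lambda}$, and let $Q$ be $P$ conditioned on this event. Then $\mathrm{KL}(Q\|P)<\lambda$.

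Let $Q^t$ be the law of $\mathbf X+t\mathbf a$ under $Q$, and put $u(t)=\lambda+E_QL_{t\mathbf a}$. A change of variables gives
$$0\le\mathrm{KL}(Q^t\|P)=\mathrm{KL}(Q\|P)+E_QL_{t\mathbf a}<u(t).$$
Since $Q$ has a bounded density with respect to $P$, dominated convergence shows that $u$ is continuously differentiable, also when $p=1$. By (A.1),
$$u'(t)=E_{Q^t}\langle\mathbf a,\mathbf S\rangle\le N_{u(t)}(\mathbf a).$$
We have $u(0)=\lambda$ and $u(1)>\lambda+\epsilon$. The function $h\mapsto1/N_h(\mathbf a)$ is convex, as the reciprocal of a positive concave function. By Jensen's inequality,
$$1\ge\int_0^1\frac{u'(t)\,dt}{N_{u(t)}(\mathbf a)}>\int_\lambda^{\lambda+\epsilon}\frac{dh}{N_h(\mathbf a)}\ge\frac{\epsilon}{N_{\bar\lambda}(\mathbf a)}\ge1,$$
a contradiction. So $\Pr(L_{\mathbf a}>\epsilon)\le\delta/2$. By (2), also $\Pr(L_{\mathbf a}<-\epsilon)\le\delta/2$.

**Part b).** Suppose that $b\le(1-\eta)^3N_\lambda(\mathbf d)/\epsilon$ for some $\mathbf d\in\mathcal D$. Convexity of $|x|^p$ gives $L_{\mathbf d/b}\ge\langle\mathbf d,\mathbf S\rangle/b$. Lemma 4 at level $(1-\eta)\lambda$, together with (3), gives
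$$\Pr\big(L_{\mathbf d/b}>(1+\eta)\epsilon\big)\ge\Pr\big(\langle\mathbf d,\mathbf S\rangle>(1-\eta)^2N_\lambda(\mathbf d)\big)\ge e^{\eta\lambda}\delta/2 .$$
This violates pDP once $\eta\lambda>\log2$. It also gives
$$E(1-e^{\epsilon-L_{\mathbf d/b}})_+\ge(1-e^{-\eta\epsilon})\frac{e^{\eta\lambda}\delta}2\ge\frac{\eta\,e^{\eta\lambda}}{2(1+1/\epsilon)}\,\delta,$$
which violates aDP once $\eta\lambda>\log(2/\eta)+\log(1+1/\epsilon)$. Take the supremum over $\mathbf d$, replace $\eta$ by $\eta/3$, and enlarge $C_\eta$. The second inequality in b) follows from (3).

**Part c).** Let $\beta(t)=-\log\int\sqrt{f(x)f(x+t)}\,dx$, an even function, and take $t>0$. The total variation distance between $X$ and $X+t$ is $\Pr(|X|\le t/2)$. Le Cam's inequality therefore gives $\beta(t)\ge\Pr(|X|\le t/2)^2/2$. Also
$$\tfrac12(|x|^p+|x+t|^p)\ge\tfrac12(t/2)^p+\tfrac14|x|^p,$$
so $\beta(t)\ge(t/2)^p/2-\log4$. For fixed $p$, $\Lambda(t)$ is $O(t^2)$ at 0 and, by (C.4), $O(t^p)$ at infinity. Hence $\Lambda\le A_p\beta$ for some constant $A_p$.

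If the mechanism is $(\epsilon,\delta)$-aDP and $\mathbf a=\mathbf d/b$ with $\mathbf d\in\mathcal D$, then
$$\tfrac12\le E\min(1,e^{\epsilon-L_{\mathbf a}})\le e^{\epsilon/2}Ee^{-L_{\mathbf a}/2}=e^{\epsilon/2-\sum_k\beta(a_k)}.$$
Since $\epsilon\ge\lambda\ge\log4$, this gives $\sum_k\beta(a_k)\le\epsilon$. Taking $\theta=1$ in Definition 1 yields $N_{\bar\lambda}(\mathbf d)/b=N_{\bar\lambda}(\mathbf a)\le(3/2+A_p)\epsilon$. ∎

### E Proof of Theorem 6

By symmetry, all shifts may be taken nonnegative. We first record two facts about a scalar shift $a$, valid for $p\ge1$.

(i) By (2), given $|L_a|=l>0$, the loss equals $\pm l$ with probabilities $e^{\pm l/2}/(2\cosh(l/2))$.

(ii) $|L_a|$ is stochastically nondecreasing in $a$.

To prove (ii), write $L_a=\psi_a(X+a/2)$, where $\psi_a(y)=|y+a/2|^p-|y-a/2|^p$. This function is odd and nondecreasing in $y$. For $y\ge0$ it is nondecreasing in $a$, because the derivative of $|x|^p$ is odd and nondecreasing. So, for $t\ge0$, the event $\{|L_a|\le t\}$ equals $\{|X+a/2|\le y_a\}$, where $y_a\in[0,\infty]$ is nonincreasing in $a$. Since $f$ is symmetric and unimodal, its probability is nonincreasing in $a$.

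**Part a).** For $a>0$, a change of variables shows that $L_a$ has density $e^{t/2}m_a(t)$, where
$$m_a(\psi_a(y))=\frac{\sqrt{f(y+a/2)f(y-a/2)}}{\psi_a'(y)},\qquad\psi_a'(y)=p(p-1)\int_{y-a/2}^{y+a/2}|x|^{p-2}dx .$$
The numerator is even and log-concave. For $p\ge2$, the denominator is positive, even and nondecreasing in $|y|$. So $m_a$ is even and nonincreasing on $[0,\infty)$. It is integrable, since $\int m_a=Ee^{-L_a/2}\le1$. Functions with these properties are mixtures of indicators of centered intervals, and they are closed under convolution (Wintner's theorem).

It suffices to increase one coordinate, say $a_1$. Let $W$ be the total loss of the other coordinates. If their shifts all vanish, the claim is (ii). Otherwise $W$ has density $e^{t/2}m(t)$, where $m$ is the convolution of the $m_{a_k}$ with $k\ge2$ and $a_k>0$. By (i) and the evenness of $m$,
$$G(l):=\Pr\big(|W+L_{a_1}|\le\epsilon\ \big|\ |L_{a_1}|=l\big)=\frac1{\cosh(l/2)}\int_{-\epsilon}^{\epsilon}\cosh(t/2)\,m(t-l)\,dt .$$
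The function $G$ does not depend on $a_1$. We claim that it is nonincreasing on $[0,\infty)$. By linearity it is enough to treat $m=\mathbf 1_{[-w,w]}$. Then $G$ is continuous, and the integral runs over $[-\epsilon,\epsilon]\cap[l-w,l+w]$.

- If $l\le\epsilon-w$, the integral is $4\cosh(l/2)\sinh(w/2)$, so $G$ is constant.
- If $l\le w-\epsilon$, the integral is constant, so $G$ decreases.
- If $l\ge|\epsilon-w|$, the domain is $[l-w,\epsilon]$ or empty. It shrinks as $l$ grows, so $G$ is nonincreasing.

By (ii), $1-T(\mathbf a)=EG(|L_{a_1}|)$ is nonincreasing in $a_1$.

**Part b).** For $1<p<2$, we have $\Pr(|S_1|\le t)=O(t^{1/(p-1)})=o(t)$ as $t\to0$. For $p=1$, this probability is 0 when $t<1$.

Cover a bounded set of $S_1$-probability at least $1/2$ by $O(1/t)$ disjoint intervals of length less than $t$. By symmetry and the Cauchy–Schwarz inequality,
$$\Pr(|S_1+S_2|<t)=\Pr(|S_1-S_2|<t)\ge ct$$
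for some $c>0$ and all small $t$. So we can fix $t>0$ with $\Pr(|S_1|\le t)<\Pr(|S_1+S_2|<t)$.

As $a\downarrow0$, almost surely $L_{(a,0)}/a\to S_1$ and $L_{(a,a)}/a\to S_1+S_2$. With $\epsilon=ta$ and $a$ small, the portmanteau theorem gives $T((a,0))>T((a,a))$.

**Part c).** By (i) and (ii), the coordinate losses can be coupled, independently over $k$, as $L_{a_k}=\sigma_kl_k$ and $L_{a_k'}=\sigma_k'l_k'$ with $0\le l_k\le l_k'$ and signs $\sigma_k\le\sigma_k'$.

Condition on all the magnitudes, and order the coordinates by decreasing $l_k/l_k'$, with $0/0=0$. If $L_{\mathbf a}>\epsilon$, then $\sum\sigma_k'l_k>\epsilon$. By Abel summation, some partial sum $\sum_{k\le j}\sigma_k'l_k'$ then exceeds $\epsilon$.

The remainder $R=\sum_{k>j}\sigma_k'l_k'$ is independent of the first $j$ signs. Each of its sign patterns has probability proportional to $e^{R/2}$, so $\Pr(R\ge0)\ge1/2$. Decomposing according to the first such $j$ gives $\Pr(L_{\mathbf a}>\epsilon)\le2\Pr(L_{\mathbf a'}>\epsilon)$. Finally, (2) gives $T(\mathbf a)\le2\Pr(L_{\mathbf a}>\epsilon)$. ∎

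### F Proof of Corollary 8

We mark the dependence on $p$ by a subscript and let $\sigma_p^2=EX^2$. By Theorem 3, under either privacy notion, the root mean squared error per coordinate at the optimal scale is $(1+o(1))\,rR(p)/\epsilon$, where $R(p)=\sigma_p\varphi_p(\gamma)$. We have $R(2)=\sqrt{2\gamma}$, and $R(1)\ge\sqrt{2\gamma}$ by (B.3). It remains to find $p\in(1,2)$ with $R(p)<R(2)$.

Put $\theta=\sqrt\gamma$ and $\tilde R(p)=\sigma_p(\gamma+\Lambda_p(\theta))/\theta$. Then $R\le\tilde R$, with equality at $p=2$, where $\Lambda_2(\theta)=\theta^2$.

Let $X\sim N(0,1/2)$, $w(x)=x^2\log|x|$ and $V(t)=Ew(X+t)$. At $p=2$, the tilt $e^{\theta S}$ shifts $X$ by $\theta$. Differentiating under the integral at $p=2$, and using Gaussian integration by parts, gives
$$\partial_p\Lambda_p(\theta)=\theta V'(\theta)-V(\theta)+V(0)=\int_0^\theta tV''(t)\,dt,$$
$$\partial_p\log\sigma_p=-\mathrm{Cov}(X^2,w(X))=-V''(0)/4 .$$
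Therefore
$$\partial_p\log\tilde R\,\big|_{p=2}=\frac1{2\theta^2}\int_0^\theta t\,\big(V''(t)-V''(0)\big)\,dt .$$
Here $V''(t)=2E\log|X+t|+3$. For $t>0$, $|X+t|$ is strictly stochastically larger than $|X|$, so $V''(t)>V''(0)$. The derivative is thus positive, and $R(p)\le\tilde R(p)<R(2)$ for $p$ slightly below 2. ∎
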